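# Empirical likelihood without bias correction for a varying coefficient partially linear model with diverging number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a varying coefficient partially linear model has a fixed number $p$ of linear coefficients, estimating the coefficient functions generally destroys Wilks' theorem for empirical likelihood, so the score is bias-corrected. We ask whether the correction is still needed when $p\to\infty$. We assume moment conditions of order $k\ge4$ (order six for the covariates with varying coefficients), $p^{3/2}=o(n^{1-2/k})$, twice continuously differentiable coefficient functions, Lipschitz conditional cross-moments and nondegeneracy. With regression splines using the usual order $n^{1/5}$ of knots, the uncorrected ratio has the $N(p,2p)$ approximation however slowly $p$ diverges. With a local linear smoother whose bandwidth is of order $n^{-1/5}$ and whose leading bias is nondegenerate, the approximation holds if and only if $p/n^{2/5}\to\infty$. It also holds for every estimator with $L^2$ error $o_P(p^{1/4}n^{-1/2})$ and an $L^2$-bounded derivative, and this rate is sharp. The reason is that the correction has effective dimension $O(p^{1/3})$, while the ratio fluctuates on the scale $p^{1/2}$.

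*AMS subject classifications:* primary 62G08; secondary 62G15, 62G20.

*Keywords:* Varying coefficient partially linear model; Empirical likelihood; Plug-in estimation; Bias correction; Wilks' theorem.

## 1. Introduction

Semiparametric regressions often contain a parametric part whose dimension is large relative to the sample size. A standard example is the varying coefficient partially linear model
$$Y=X^\top\alpha(U)+Z^\top\beta_n+\varepsilon,\qquad E(\varepsilon\mid U,X,Z)=0. \tag{1.1}$$
Here $U$ is scalar, $\alpha$ is an unknown function with values in $\mathbb R^q$, and $\beta_n\in\mathbb R^p$. The dimension $q$ is fixed and $p=p_n\to\infty$.

The empirical likelihood (EL) of Owen [12] gives confidence regions for $\beta_n$ from the score $Z\varepsilon$. For fixed $p$, replacing $\alpha$ by an estimator changes the limit law. The accepted remedy is to subtract from $Z$ its conditional projection on $X$; see [19,20], and [1] for a general theory.

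Li, Lin and Zhu [11] extended this correction to diverging $p$. They obtained the $N(p,2p)$ approximation when $p^{3+2/(k-2)}=o(n)$, where $k$ is the order of the available moments. Their motivation is an upper bound, growing with $p$, for the plug-in error in the uncorrected score. From it they conclude that this error cannot be ignored, even with undersmoothing. They do not determine the law of the uncorrected ratio. This leaves a basic question: *is the bias correction needed at all when $p$ diverges?*

Without nuisance functions, EL in growing dimension was studied in [3,8]. Shen and Xu [14] recently reached $p=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian scores. Peng and Schick [13] allow a growing number of estimated constraints. Recent work on many moments with flexible first steps [17,18] builds on debiasing, and finds that adding moments can make the first step more troublesome.

The closest results come from specification testing, where it is known that a quadratic form in many moments can absorb estimation error [6,9]. For a series estimator with $J$ terms and approximation error $a$, Breunig [2, Theorem 4.1] requires, in the unweighted and well-conditioned case,
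$$J+na^2=o(\sqrt p),\qquad p^3=o(n).$$
These requirements are incompatible when $J\asymp n^{1/5}$. Korolev [10, Section 4.4] removes the term $J$ by projecting the test regressors, which is the analogue of the bias correction. He retains the condition $na^2=o(\sqrt p)$.

We answer the question in two parts. Both use the moment and smoothness conditions of Appendix A and the growth condition $p^{3/2}=o(n^{1-2/k})$.

1. *Standard smoothers.* Suppose that the conditional cross-moments of the covariates are Lipschitz, as in [11]. With splines on $J\asymp n^{1/5}$ intervals, no correction is needed for any diverging $p$ in this range, even if $J$ is far larger than $p$. For the local linear smoother of [11] we find the exact shift of the uncorrected ratio. When its leading bias is nondegenerate, the usual calibration is correct exactly when $nh^4=o(\sqrt p)$, throughout the bandwidth range of [11].

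2. *General estimators and sharpness.* We find the estimation error that the uncorrected ratio tolerates for any estimator with an $L^2$-bounded derivative. Neither linearity nor sample splitting is used. For cross-moments with Hölder exponent $s\ge1/2$, the tolerance is $o_P(p^{1/4}n^{-1/2})$, and it is sharp. The local linear result holds for all $s>1/2$ and fails at $s=1/2$.

Section 2 defines the ratios and the estimators. Section 3 states the results, including one on local power. Section 4 evaluates them in the simulation design of [11]. Proofs are in Appendix A and supporting lemmas in Appendix B.

## 2. Empirical likelihood

Let $(Y_i,U_i,X_i,Z_i)$, $1\le i\le n$, be independent observations from (1.1). For $\eta_1,\dots,\eta_n\in\mathbb R^p$, put
$$\mathrm{EL}\{\eta_i\}=-2\sup\Big\{\sum_i\log(n\omega_i):\ \omega_i>0,\ \sum_i\omega_i=1,\ \sum_i\omega_i\eta_i=0\Big\},$$
with value $+\infty$ if there are no such weights. Define
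$$\Gamma(u)=E(XX^\top\mid U=u),\qquad \Phi(u)=E(XZ^\top\mid U=u),$$
and let $\mu=\Gamma^{-1}\Phi$ and $V=Z-\mu(U)^\top X$. If $\alpha$ and $\mu$ were known, one could use either of
$$\mathcal R(\beta)=\mathrm{EL}\{Z_i(Y_i-X_i^\top\alpha(U_i)-Z_i^\top\beta)\},\qquad
\mathcal R^c(\beta)=\mathrm{EL}\{V_i(Y_i-X_i^\top\alpha(U_i)-Z_i^\top\beta)\}.$$
The statistic of [11] is an estimated version of $\mathcal R^c$. We study the uncorrected plug-in ratio
$$\hat{\mathcal R}^0(\beta)=\mathrm{EL}\{Z_i(Y_i-X_i^\top\hat\alpha(U_i,\beta)-Z_i^\top\beta)\},$$
which is built from the vectors in (2.8) of [11]. The property of interest is
$$(2p)^{-1/2}\{\hat{\mathcal R}^0(\beta_n)-p\}\xrightarrow{d}N(0,1). \tag{2.1}$$
It gives asymptotic coverage $1-a$ to the region $\{\beta:\hat{\mathcal R}^0(\beta)\le p+z_a\sqrt{2p}\}$, where $z_a$ is the upper $a$ quantile of $N(0,1)$.

Write $\hat\alpha=\hat\alpha(\cdot,\beta_n)$, and let $\|\cdot\|_2$ be the $L^2[0,1]$ norm. We call $\hat\alpha$ *regular* if it is absolutely continuous with probability tending to one and
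$$\|\hat\alpha-\alpha\|_2=O_P(n^{-1/3}),\qquad \|\hat\alpha'\|_2=O_P(1).$$
A regular estimator may depend on the sample in any way.

Two estimators receive special attention.

- The *spline estimator* minimizes $\sum_i\{Y_i-Z_i^\top\beta-X_i^\top g(U_i)\}^2$ over $g\in\mathcal S_J$. Here $\mathcal S_J$ is the space of $\mathbb R^q$-valued $C^1$ quadratic splines on $J$ equal subintervals of $[0,1]$.
- The *local linear estimator* at $u$ is the component $a_0$ of the minimizer of
$$\sum_i[Y_i-Z_i^\top\beta-X_i^\top\{a_0+a_1(U_i-u)\}]^2K_h(U_i-u),\qquad K_h=K(\cdot/h)/h .$$

## 3. Empirical likelihood without bias correction

Conditions (A1)–(A5) are listed in Appendix A. They include $p\to\infty$ and $p^{3/2}=o(n^{1-2/k})$. The number $s\in(0,1]$ is the Hölder exponent of the conditional cross-moments in (A4), so $s=1$ is the Lipschitz case.

### 3.1. The size of the correction

Let $\Omega=E(\varepsilon^2ZZ^\top)$. Since EL is invariant under nonsingular linear maps of the score, the natural size of the correction is
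$$d_n=E\|\Omega^{-1/2}\mu(U)^\top X\|^2 .$$
For unit error variance, $d_n$ is the sum of the squared uncentred canonical correlations between $Z$ and the variables $X^\top g(U)$.

**Theorem 1.** *Under (A1)–(A4),*
$$d_n\le Cp^{1/(2s+1)},\qquad (2p)^{-1/2}\{\mathcal R(\beta_n)-p\}\xrightarrow{d}N(0,1).$$
*If $V$ also satisfies the two requirements placed on $Z$ in (A2), then $\mathcal R^c(\beta_n)-\mathcal R(\beta_n)=o_P(\sqrt p)$.*

**Remark 1.** Every coordinate of $Z$ may depend strongly on $(U,X)$. Even so, $p$ Lipschitz functions of one variable can account for only $O(p^{1/3})$ effective directions. A coordinatewise bound on the plug-in error does not detect this.

### 3.2. Asymptotic properties of the plug-in ratio

Put $\gamma=\min\{1/2,\ 2s/(2s+1)\}$.

**Theorem 2.** *Assume (A1)–(A4). If $\hat\alpha$ is regular and $n\|\hat\alpha-\alpha\|_2^2=o_P(p^\gamma)$, then*
$$\hat{\mathcal R}^0(\beta_n)-\mathcal R(\beta_n)=o_P(\sqrt p), \tag{3.1}$$
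*and hence (2.1) holds.*

For $s\ge1/2$, the usual error $n^{-2/5}$ is thus acceptable once $p/n^{2/5}\to\infty$. Splines need no such lower bound on $p$.

**Theorem 3.** *Assume (A1)–(A4) with $s=1$. Let $\hat\alpha$ be the spline estimator with nonrandom $J$ satisfying $n=O(J^5)$ and $J^3=o(n)$. Then (3.1) and (2.1) hold.*

**Remark 2.** Theorem 3 allows $J\asymp n^{1/5}$ and imposes no relation between $J$ and $p$. It dispenses with both parts of the condition $J+na^2=o(\sqrt p)$ in Section 1. The variance of the estimator is controlled by the effective dimension. For its bias we use the known fact that a series projection leaves a product of two approximation errors [7].

For the local linear estimator, let $K_2=\int x^2K(x)\,dx$ and
$$B_n=\tfrac14K_2^2\,\big\|\Omega^{-1/2}E\{ZX^\top\alpha''(U)\}\big\|^2 .$$
This sequence is bounded, by Lemma B.1.

**Theorem 4.** *Assume (A1)–(A5) with $s>1/2$, and let $\hat\alpha$ be the local linear estimator. In (a) and (b), let $h$ be nonrandom with $nh^3\to\infty$ and $nh^6=O(1)$.*

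*(a) If $nh^4=O(\sqrt p)$, then $\hat{\mathcal R}^0(\beta_n)=\mathcal R(\beta_n)+nh^4B_n+o_P(\sqrt p)$.*

*(b) Suppose that $\liminf B_n>0$. Then (2.1) holds if and only if $nh^4=o(\sqrt p)$. If $nh^4/\sqrt p\to\infty$, the left side of (2.1) tends to $+\infty$ in probability.*

*(c) Let $\hat h$ be any data-driven bandwidth with $P(c\le n^{1/5}\hat h\le C)\to1$ for some positive constants $c,C$. If $p/n^{2/5}\to\infty$, then (3.1) and (2.1) hold.*

**Remark 3.** For $h\asymp n^{-1/5}$ and $\liminf B_n>0$, the uncorrected region fails when there are too few parameters. Its coverage tends to zero if $p=o(n^{2/5})$ and to the nominal level if $p/n^{2/5}\to\infty$. The second regime is compatible with (A3) whenever $k>5$. Undersmoothing with $nh^4=O(1)$ works for every diverging $p$ allowed by (A3), contrary to the comment after (2.10) in [11].

**Remark 4.** Our range $p=o(n^{2(k-2)/(3k)})$ is larger than the range $p=o(n^{(k-2)/(3k-4)})$ of [11] for every $k\ge4$. We do not require the third moment of the error to vanish. The exponent tends to $2/3$, the value reached in [14] without a nuisance function.

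We next compare local power with that of the test that knows $\alpha$.

**Theorem 5.** *Assume the setting of Theorem 3, or that of Theorem 4(a) with $nh^4=o(\sqrt p)$. Let $l_n<p$ be integers with $l_n/p^{1/(2s+1)}\to\infty$. There are subspaces $\mathcal L_n\subset\mathbb R^p$ of codimension $l_n$ with the following property. For every nonrandom sequence $\theta_n\in\mathcal L_n$ with $nE(Z^\top\theta_n)^2=O(\sqrt p)$, both $\hat{\mathcal R}^0(\beta_n+\theta_n)$ and $\mathcal R(\beta_n+\theta_n)$ equal*
$$\mathcal R(\beta_n)+n\|\Omega^{-1/2}E(ZZ^\top)\theta_n\|^2+o_P(\sqrt p).$$

**Remark 5.** For $s=1$, it suffices to exclude slightly more than $p^{1/3}$ of the $p$ directions. We make no claim about power in those directions. All our results concern the whole vector $\beta_n$, and they do not justify dropping the correction for a fixed number of its coordinates.

### 3.3. Partially linear model

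The exponents above are already sharp when $q=1$ and $X\equiv1$. Put $\phi_0=1$, $\phi_j(u)=\sqrt2\cos(\pi ju)$ and $m=\lfloor p^{1/(2s+1)}\rfloor$. Let $e_1,\dots,e_m\in\mathbb R^p$ be unit vectors with disjoint supports, each having $\lfloor p/m\rfloor$ equal nonzero entries. Take
$$\alpha=0,\qquad Z=V+\sum_{j=1}^m\phi_j(U)e_j, \tag{3.2}$$
where $U\sim\mathrm{Unif}[0,1]$, $V\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ are independent.

**Theorem 6.** *Model (3.2) satisfies (A1), (A2) and (A4) for every $k\ge4$. Assume (A3) for some such $k$.*

*(a) Suppose that $s\ge1/2$, or that $s<1/2$ and $p^{(2s+2)/(2s+1)}=O(n)$. Then (2.1) fails for some regular estimator with $n\|\hat\alpha-\alpha\|_2^2=O_P(p^\gamma)$.*

*(b) Let $s=1/2$ and assume (A5). For the local linear estimator with $nh^3\to\infty$, $nh^4\to0$ and $h\sqrt p\to0$,*
$$(2p)^{-1/2}\{\hat{\mathcal R}^0(\beta_n)-p\}\xrightarrow{d}N(-2^{-3/2},1).$$

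Bandwidths as in (b) exist under (A3). Thus $o_P$ cannot be replaced by $O_P$ in Theorem 2, and Theorem 4(a) does not extend to $s=1/2$.

## 4. An example

The constants can be computed exactly in the normal-error design of [11, Section 4]. There $X=(1,X_2)^\top$, and $(Z^\top,X_2)^\top$ is centred normal with covariances $0.5^{|i-j|}$. We take the uniform $U$ and the standard normal $\varepsilon$ independent of this vector and of each other. The coefficient functions are $4+\sin(2\pi u)$ and $2u(1-u)$, and $K$ is the Epanechnikov kernel.

The vector $E(ZX_2)$ is half the last column of $\Omega$. Hence $d_n=1/4$ for every $p$. Since $\alpha_2''=-4$ and $K_2=1/5$, we get $B_n=1/25$.

If $h=c_0n^{-1/5}$ and $p\sim c_1n^{2/5}$, the left side of (2.1) is asymptotically normal with mean $c_0^4/(25\sqrt{2c_1})$ and variance one. For $c_0=c_1=1$, a nominal 95% region has limiting coverage about 94.7%. If instead $p\asymp n^{1/3}$, the limiting coverage is zero with this smoother and 95% with the spline estimator of Theorem 3. These figures are limits given by the theorems, not simulation results.

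## Appendix A. Proof of the theorems

The letters $c,C$ denote positive constants free of $n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For matrix-valued functions, $\|\cdot\|_2$ is based on $\|\cdot\|_F$.

**(A1)** The function $\alpha\in C^2[0,1]$ and the law of $(U,X)$ do not depend on $n$. The variable $U$ takes values in $[0,1]$ and has a continuous positive density $f$ there. The matrix $\Gamma$ is Lipschitz and positive definite on $[0,1]$, and $E\|X\|^6<\infty$.

**(A2)** For some $k\ge4$, $E(\varepsilon^2\mid U,X,Z)\ge c$ and $E(|\varepsilon|^k\mid U,X,Z)\le C$ almost surely. Moreover, $E(ZZ^\top)\succeq cI$ and $E\|Z\|^k\le Cp^{k/2}$.

**(A3)** $p\to\infty$ and $p^{3/2}=o(n^{1-2/k})$.

**(A4)** Every entry of $\Phi(u)$ and of $E(\varepsilon^2XZ^\top\mid U=u)$ is Hölder continuous with exponent $s\in(0,1]$ and constant $C$.

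**(A5)** The kernel $K$ is a symmetric density supported on $[-1,1]$. It is absolutely continuous on $\mathbb R$, and $K'$ has bounded variation.

These conditions are close to those of [11], but neither set contains the other. We bound the error moments conditionally and ask for six moments of $X$. We need no upper bound on the eigenvalues of $\Omega$ and no analogue of their (C9). If the conditional error variance is constant, the second part of (A4) follows from the first.

Condition (A3) implies
$$\sqrt p=o(n^{1/3}),\qquad p^2/n=o(\sqrt p),\qquad n^{1/3}=o(n/p). \tag{A.1}$$
Define
$$\zeta=\Omega^{-1/2}Z,\qquad T=n^{-1/2}\sum_i\varepsilon_i\zeta_i,\qquad \mathcal Ag=E\{\zeta X^\top g(U)\},\qquad D_n=p^{1/(2s+1)}.$$
A random $g$ is held fixed in the expectation defining $\mathcal Ag$. By (A2), $\|\Omega^{-1}\|\le C$, $E\zeta\zeta^\top\preceq CI$ and $E\|\zeta\|^k\le Cp^{k/2}$. Also $ETT^\top=I$. Lemma B.1 gives, simultaneously for all $g$,
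$$\|\mathcal Ag\|\le C\|g\|_2,\qquad |T^\top\mathcal Ag|\le O_P(D_n^{1/2})\|g\|_2. \tag{A.2}$$
Lemma B.3 with $\delta_i=0$ gives
$$\mathcal R(\beta_n)=\|T\|^2+o_P(\sqrt p). \tag{A.3}$$

For a regular estimator, put $b=\sqrt n\,\mathcal A(\alpha-\hat\alpha)$. If $\|b\|^2=O_P(\sqrt p)$, Lemmas B.3 and B.4 give
$$\hat{\mathcal R}^0(\beta_n)-\mathcal R(\beta_n)=2T^\top b+\|b\|^2+o_P(\sqrt p). \tag{A.4}$$
Without any restriction on $b$, they give
$$\hat{\mathcal R}^0(\beta_n)-\mathcal R(\beta_n)\ge2T^\top b+2p^{1/4}\|b\|-\sqrt p+o_P(\sqrt p). \tag{A.5}$$
Call a random vector $b$ *negligible* if $\|b\|^2+|T^\top b|=o_P(\sqrt p)$. A finite sum of negligible vectors is negligible.

Finally, let $\langle g_1,g_2\rangle=\int g_1^\top\Gamma g_2f$. The associated norm is equivalent to $\|\cdot\|_2$. Let $\Pi$ be the orthogonal projection on $\mathcal S_J$ for this inner product.

**Proof of Theorem 1.** The bound on $d_n$ is in Lemma B.1. The normal limit follows from (A.3) and Lemma B.2(d).

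For the last assertion, put $\Sigma=E(\varepsilon^2VV^\top)$, $\xi=\varepsilon\zeta$, $\xi'=\varepsilon\Sigma^{-1/2}V$ and $T'=n^{-1/2}\sum_i\xi_i'$. Lemmas B.2 and B.3 use only (A2) and (A3). Hence $\mathcal R^c(\beta_n)=\|T'\|^2+o_P(\sqrt p)$.

Expand $\|T\|^2-\|T'\|^2$ as a double sum. Its diagonal part has mean zero and variance $O(p^2/n)$. Its off-diagonal part has mean zero and variance at most
$$2E(\xi_1^\top\xi_2-\xi_1'^\top\xi_2')^2=4\big(p-\|E\xi\xi'^\top\|_F^2\big)=4\min_ME\|\xi-M\xi'\|^2 .$$
The choice $M=\Omega^{-1/2}\Sigma^{1/2}$ bounds this by $Cd_n=o(p)$. □

**Proof of Theorem 2.** By (A.2), $\|b\|^2=o_P(p^\gamma)$ and $T^\top b=o_P\{(D_np^\gamma)^{1/2}\}$. Since $\gamma\le1/2$ and $D_np^\gamma\le p$, the vector $b$ is negligible. Apply (A.4). □

**Proof of Theorem 3.** By Lemma B.7, the estimator is regular and $\hat\alpha-\alpha=\nu-a_J+\rho$, where $a_J=\alpha-\Pi\alpha$. The vector $\sqrt n\mathcal A\nu$ is negligible by Lemma B.5, and $\sqrt n\mathcal A\rho$ is negligible by (A.2).

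It remains to treat $a_J$. Let $\mu_j$ and $\Phi_j$ be the $j$th columns of $\mu$ and $\Phi$, and let $Z_{(j)}$ be the $j$th coordinate of $Z$. Since $a_J$ is orthogonal to $\mathcal S_J$,
$$E\{Z_{(j)}X^\top a_J(U)\}=\langle\mu_j,a_J\rangle=\langle\mu_j-\Pi\mu_j,a_J\rangle .$$
By (A4), $\sup_u\|\Phi_j(u)\|\le C+\|E(XZ_{(j)})\|$. Thus $\mu_j=\Gamma^{-1}\Phi_j$ has squared Lipschitz constant at most $C(1+EZ_{(j)}^2)$. The approximation bound (B.6) then gives $\sum_j\|\mu_j-\Pi\mu_j\|_2^2\le Cp/J^2$.

Combining this with (A.2) and $\|a_J\|_2=o(J^{-2})$, we obtain
$$n\|\mathcal Aa_J\|^2\le Cn\min(1,p/J^2)\|a_J\|_2^2\le Cn\frac{\sqrt p}{J}\|a_J\|_2^2=o(nJ^{-5}\sqrt p)=o(\sqrt p).$$
The vector $\sqrt n\mathcal Aa_J$ is nonrandom, so its inner product with $T$ has mean zero and variance $o(\sqrt p)$. Hence $b$ is negligible, and (A.4) applies. □

**Proof of Theorem 4.** Put $\lambda_n=(nh^4)^{1/2}$. By Lemma B.6, the estimator is regular and $b=-b_1-b_2-b_3$, where
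$$b_1=\sqrt n\mathcal A\nu,\qquad b_2=\tfrac12K_2\lambda_n\mathcal A\alpha'',\qquad b_3=\sqrt n\mathcal A\rho .$$
Since $s>1/2$, we have $D_n=o(\sqrt p)$, and $b_1$ is negligible by Lemma B.5. Also $\|b_2\|^2=\lambda_n^2B_n$. By (A.2),
$$\|b_3\|=o_P(\lambda_n+1),\qquad T^\top(b_2+b_3)=o_P\{p^{1/4}(\lambda_n+1)\}.$$
Part (a) now follows from (A.4).

If $\lambda_n^2/\sqrt p\to\infty$, then (A.5) gives
$$\hat{\mathcal R}^0(\beta_n)-\mathcal R(\beta_n)\ge2p^{1/4}\lambda_n\{B_n^{1/2}+o_P(1)\}.$$
This proves the divergence in (b). The equivalence in (b) follows from this and (a), on passing to subsequences along which $B_n$ converges and $\lambda_n^2/\sqrt p$ converges in $[0,\infty]$.

For (c), Lemma B.6(a) gives regularity and $n\|\hat\alpha-\alpha\|_2^2=O_P(n^{1/5})=o_P(\sqrt p)$. Apply Theorem 2. □

**Proof of Theorem 5.** The positive semidefinite matrix $\Omega^{-1/2}E\{\mu(U)^\top XX^\top\mu(U)\}\Omega^{-1/2}$ has trace $d_n$. Let $\mathcal L_n$ consist of those $\theta$ for which $\vartheta=\Omega^{1/2}\theta$ is orthogonal to its first $l_n$ eigenvectors. For $\theta=\theta_n$,
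$$n\|\vartheta\|^2=O(\sqrt p),\qquad n\|\mu\theta\|_2^2\le C(d_n/l_n)\,n\|\vartheta\|^2=o(\sqrt p).$$

Both estimators are linear in the responses. Hence $\hat\alpha(\cdot,\beta_n+\theta)=\hat\alpha-\hat g$, where $\hat g$ is the fit to the responses $Z_i^\top\theta$. Write $J=1/h$ in the local linear case. We claim that
$$\|\hat g\|_2^2+J^{-2}\|\hat g'\|_2^2=O_P\big(\|\mu\theta\|_2^2+Jp\|\vartheta\|^2/n\big). \tag{A.6}$$

To see this, let $N_\theta$ be the average $N$ in the proof of Lemma B.6 or B.7, with $Z_i^\top\theta$ in place of $\varepsilon_i$. Note that $E(XZ^\top\theta\mid U)=\Gamma(U)\mu(U)\theta$ and $E\|X\|^2(Z^\top\theta)^2\le Cp\|\vartheta\|^2$.

- For splines, $\|EN_\theta\|\le C\|\mu\theta\|_2$ by Bessel's inequality. The total variance of $N_\theta$ is at most $CJp\|\vartheta\|^2/n$.
- For the local linear estimator, $N_\theta$ and $hN_\theta'$ have weights bounded by $Ch^{-1}1\{|U_i-u|\le h\}$. The $L^2$ norms of their means and their integrated variances therefore obey the same two bounds.

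The bounds on $G_n$ in those proofs, together with (B.7) for splines, give (A.6).

By (A.1) and $J=o(n^{1/3})$, it follows that $n\|\hat g\|_2^2=o_P(\sqrt p)$ and $\|\hat g'\|_2=o_P(1)$. Thus $g=\alpha-\hat\alpha+\hat g$ satisfies the hypotheses of Lemma B.4. The vector $\sqrt n\mathcal Ag$ is negligible, by (A.2) and the two preceding proofs.

The residuals at $\beta_n+\theta$ are $\varepsilon_i+X_i^\top g(U_i)-\zeta_i^\top\vartheta$. By Lemma B.2(a), $\max_i|\zeta_i^\top\vartheta|=o_P(1)$ and $\sum_i(\zeta_i^\top\vartheta)^2=O_P(\sqrt p)$. So Lemma B.3 applies. The last term of the residuals contributes to the vector $\Delta$ of that lemma the amount
$$-n^{-1/2}\sum_i\zeta_i\zeta_i^\top\vartheta=-\sqrt n\,\Omega^{-1/2}E(ZZ^\top)\theta+o_P(p^{1/4}).$$
This vector has norm $O_P(p^{1/4})$ and depends only on the covariates. Conditioning on them shows that its inner product with $T$ is $O_P(p^{1/4})$. The expansion of $\hat{\mathcal R}^0(\beta_n+\theta)$ follows. Taking $g=0$ gives that of $\mathcal R(\beta_n+\theta)$. □

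**Proof of Theorem 6.** Conditions (A1) and (A2) are immediate. The function $\phi_j$ has Hölder constant at most $Cj^s$, and the entries of $e_j$ are $O(m^{-s})$. This gives (A4). Also $\Omega=I+\sum_je_je_j^\top$, so $\mathcal A\phi_j=2^{-1/2}e_j$ for $1\le j\le m$.

(a) For $s\ge1/2$, take $\hat\alpha=p^{1/4}n^{-1/2}\phi_1$. Then $\|b\|^2=\sqrt p/2$ and $T^\top b=O_P(p^{1/4})$. By (A.4), the left side of (2.1) tends in law to $N(2^{-3/2},1)$.

For $s<1/2$, put $a=\sqrt p/m\to0$ and take the shrunken series estimator
$$\hat\alpha=an^{-1/2}\sum_{j=1}^mN_j\phi_j,\qquad N_j=n^{-1/2}\sum_i(Y_i-Z_i^\top\beta_n)\phi_j(U_i).$$
It is regular, because $nE\|\hat\alpha\|_2^2=p/m\sim p^\gamma$ and $E\|\hat\alpha'\|_2^2\le\pi^2pm/n=O(1)$. In particular, $\|b\|^2=o_P(\sqrt p)$.

With $N_j'=n^{-1/2}\sum_i\varepsilon_ie_j^\top V_i$, we have $2T^\top b=-a\sum_jN_j(N_j+N_j')$. The sum $\sum_jN_j^2$ has mean $m$ and variance $O(m+m^2/n)$. Conditioning on the $U_i$ and $\varepsilon_i$ shows that $\sum_jN_jN_j'=O_P(\sqrt m)$. Hence $2T^\top b=-\sqrt p\{1+o_P(1)\}$, and the limit law is $N(-2^{-1/2},1)$.

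(b) In the notation of Lemmas B.1 and B.5,
$$\Psi=\Psi^*=2^{-1/2}\sum_{j=1}^m\phi_je_j,\qquad\|\Psi\|_2^2=m/2.$$
For $v\in[2h,1-2h]$, the kernel in the proof of Lemma B.6 is $W(u,v)=K_h(v-u)$. There $\|\Psi_W(v)-\Psi(v)\|^2\le Cm^3h^2$. For other $v$, this quantity is at most $Cm$. Since $mh\to0$, we get $\|\Psi_W-\Psi\|_2^2=o(m)$.

Lemmas B.5 and B.6, with (A.2), now give $2T^\top b+\|b\|^2=-m/2+o_P(\sqrt p)$ and $\|b\|^2=O_P(\sqrt p)$. Use $m\sim\sqrt p$ and (A.4). □

## Appendix B. Some lemmas

Conditions (A1)–(A4) are in force. Lemmas B.2 and B.3 use only (A2) and (A3). We write $E_*$ for expectation given all covariates, and put $\sigma_i^2=E_*\varepsilon_i^2$ and $\kappa_i=E_*\varepsilon_i^3$.

**Lemma B.1.** *Let $\Psi(u)=E(\zeta X^\top\mid U=u)$ and $\Psi^*(u)=E(\varepsilon^2\zeta X^\top\mid U=u)$. Then $d_n+\|\Psi\|_2^2+\|\Psi^*\|_2^2\le CD_n$, and (A.2) holds.*

**Proof.** Since $E\zeta\zeta^\top\preceq CI$, every square integrable scalar $w$ satisfies
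$$\|E(\zeta w)\|^2\le CEw^2. \tag{B.1}$$
The choice $w=X^\top g(U)$ proves the first part of (A.2).

Divide $[0,1]$ into $L$ equal intervals. On each interval $\mathcal I$, let $\bar\Psi=E(\zeta X^\top\mid U\in\mathcal I)$. Apply (B.1) to each coordinate of $X1\{U\in\mathcal I\}$. Since $\Gamma$ is bounded,
$$E\|\bar\Psi(U)\|_F^2=\sum_{\mathcal I}\frac{\|E(\zeta X^\top1\{U\in\mathcal I\})\|_F^2}{P(U\in\mathcal I)}\le CL .$$
By (A4) and $\|\Omega^{-1}\|\le C$, we have $\|\Psi(u)-\bar\Psi(u)\|_F^2\le CpL^{-2s}$. Taking $L=\lceil D_n\rceil$ gives $\|\Psi\|_2^2\le CD_n$. The same argument applies to $\Psi^*$, because the conditional fourth moment of $\varepsilon$ is bounded.

Next, $d_n=\int\operatorname{tr}(\Psi\Gamma^{-1}\Psi^\top)f\le C\|\Psi\|_2^2$. Finally, $|T^\top\mathcal Ag|\le C\|\Psi^\top T\|_2\|g\|_2$ and $E\|\Psi^\top T\|_2^2=\|\Psi\|_2^2$. □

The next lemma concerns the true errors. Its tools are operator norm concentration and Hoeffding decompositions, which are also those of [14]. Let $H$ be the $n\times n$ matrix with entries $\zeta_i^\top\zeta_j/n$, and put
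$$\ell_i=H_{ii},\qquad \bar\varepsilon_i=1+|\varepsilon_i|,\qquad t_i=n^{-1/2}\zeta_i^\top T,$$
$$S=\frac1n\sum_i\varepsilon_i^2\zeta_i\zeta_i^\top,\qquad \bar S=E_*S=E_*(TT^\top).$$

**Lemma B.2.**

*(a) $\max_i\bar\varepsilon_i^2\ell_i=o_P(p^{-1/2})$. The operator norms of $S-I$, $\bar S-I$ and $n^{-1}\sum_i\zeta_i\zeta_i^\top-E\zeta\zeta^\top$ are $o_P(1)$.*

*(b) $\sum_i\bar\varepsilon_i^4t_i^4=O_P(p^2/n)$ and $\max_i\bar\varepsilon_i|t_i|=o_P(1)$.*

*(c) Each of $\|(S-I)T\|^2$, $T^\top(S-I)T$ and $\sum_i\varepsilon_i^3t_i^3$ is $o_P(\sqrt p)$.*

*(d) $(2p)^{-1/2}(\|T\|^2-p)\xrightarrow{d}N(0,1)$.*

**Proof.** By (A2),
$$E\sum_i\bar\varepsilon_i^k\ell_i^{a/2}\le Cn(p/n)^{a/2},\qquad 2\le a\le k. \tag{B.2}$$

(a) Condition (A3) says that $n(p^{3/2}/n)^{k/2}\to0$. The first claim follows from (B.2) and Markov's inequality.

In each of the three matrix sums, discard the terms with $\bar\varepsilon_i^2\ell_i>p^{-1/2}$. The sum changes with probability $o(1)$. Its mean changes in norm by at most $Cp^{-1/2}n(p^{3/2}/n)^{k/2}=o(1)$.

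We use the matrix Bernstein inequality [15, Theorem 1.4]. For independent centred symmetric $p\times p$ matrices with $\|M_i\|\le L$ and $\|\sum_iEM_i^2\|\le v$, it gives
$$P\Big(\Big\|\sum_iM_i\Big\|\ge t\Big)\le2p\exp\{-t^2/(2v+2Lt/3)\}.$$
Here $L$ and $v$ are $O(p^{-1/2})$, which proves (a).

We may now work on the covariate event $\{\|H\|\le C\}$, whose probability tends to one. Let $A$ be $H$ with its diagonal set to zero, and put $r_i=\sum_jA_{ij}\varepsilon_j$. Then $t_i=\ell_i\varepsilon_i+r_i$, and $r_i$ is conditionally independent of $\varepsilon_i$. Moreover,
$$\|A\|\le C,\qquad\ell_i\le C,\qquad\sum_jA_{ij}^2\le C\ell_i,\qquad L_n:=\sum_i\ell_i^2=O_P(p^2/n)=o_P(\sqrt p).$$
Rosenthal's inequality gives $E_*|r_i|^a\le C\ell_i^{a/2}$ for $2\le a\le k$.

(b) Use $\bar\varepsilon_i|t_i|\le\bar\varepsilon_i^2\ell_i+\bar\varepsilon_i|r_i|$. The first term is controlled by (a) and (B.2). For the second,
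$$E_*\sum_i\bar\varepsilon_i^4r_i^4\le CL_n,\qquad E_*\sum_i\bar\varepsilon_i^k|r_i|^k\le C\sum_i\ell_i^{k/2}=o_P(1).$$

(c) Let $\chi_i$ be a conditionally centred function of $\varepsilon_i$. Let $Q_i$ be a scalar or vector polynomial of degree at most three in $(\varepsilon_j)_{j\ne i}$. If all are square integrable, then
$$E_*\Big\|\sum_i\chi_iQ_i\Big\|^2\le4\sum_iE_*\chi_i^2\,E_*\|Q_i\|^2. \tag{B.3}$$
Indeed, each Hoeffding component of $\chi_iQ_i$ is indexed by a set of at most four indices containing $i$. Each set therefore receives at most four terms, and components with different index sets are orthogonal.

Both $\|\bar S-I\|_F^2$ and $\{\operatorname{tr}(\bar S-I)\}^2$ have expectation $O(p^2/n)$. It follows that $E_*\|(\bar S-I)T\|^2=O_P(p^2/n)$. The quadratic form $T^\top(\bar S-I)T$ has conditional mean $\operatorname{tr}(\bar S-I)+\|\bar S-I\|_F^2$ and conditional variance at most $C\|\bar S-I\|_F^2$. So it is $o_P(\sqrt p)$.

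Put $\psi_i=\varepsilon_i^2-\sigma_i^2$. Then
$$(S-\bar S)T=n^{-1/2}\sum_i\psi_ir_i\zeta_i+n^{-1/2}\sum_i\psi_i\ell_i\varepsilon_i\zeta_i .$$
The first sum has squared norm $O_P(L_n)$ by (B.3). The second has squared norm at most
$$C\sum_i\bar\varepsilon_i^6\ell_i^2\le C\max_i(\bar\varepsilon_i^2\ell_i)\sum_i\bar\varepsilon_i^4\ell_i=o_P(\sqrt p).$$
This proves the first claim.

By (B.3), $\sum_i\psi_ir_i^2=O_P(L_n^{1/2})$. Also $|\varepsilon_i^3(t_i^3-r_i^3)|\le C(\ell_i^3\varepsilon_i^6+\ell_i\varepsilon_i^4r_i^2)$. First moment bounds and (a) therefore give
$$T^\top(S-\bar S)T=\sum_i\psi_it_i^2=2\sum_i\psi_i\varepsilon_i\ell_ir_i+o_P(\sqrt p),\qquad
\sum_i\varepsilon_i^3t_i^3=\sum_i\varepsilon_i^3r_i^3+o_P(\sqrt p).$$
The two remaining sums have conditional absolute mean at most $C\sum_i\ell_i^{3/2}=O_P(p^{3/2}n^{-1/2})$. This suffices if $k<6$, because (A3) then implies $p=o(\sqrt n)$.

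Suppose that $k\ge6$. By (B.3), replacing $\psi_i\varepsilon_i$ and $\varepsilon_i^3$ by their common conditional mean $\kappa_i$ changes these sums by $O_P(L_n^{1/2})$. The linear form $\sum_i\kappa_i\ell_ir_i$ has conditional variance at most $CL_n$, since $\|A\|\le C$.

For the cubic form, let $c_{jlm}=\sum_i\kappa_iA_{ij}A_{il}A_{im}$. Then
$$\begin{aligned}\sum_i\kappa_ir_i^3={}&\sum_jc_{jjj}\kappa_j+3\sum_i\kappa_i(E_*r_i^2)r_i+\sum_jc_{jjj}(\varepsilon_j^3-\kappa_j-3\sigma_j^2\varepsilon_j)\\&+3\sum_{j\ne l}c_{jll}\varepsilon_j\psi_l+\sum_{j,l,m\text{ distinct}}c_{jlm}\varepsilon_j\varepsilon_l\varepsilon_m .\end{aligned}$$
Since $|A_{ij}|\le\ell_i+\ell_j$, the first term is bounded by $C\sum_{i,j}|A_{ij}|^3\le CL_n$. The second is a linear form with conditional variance at most $CL_n$. Each of the last three has conditional second moment at most
$$C\sum_{j,l,m}c_{jlm}^2\le C\sum_{i,i'}|(A^2)_{ii'}|^3\le CL_n .$$
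The last step uses $|(A^2)_{ii'}|\le C(\ell_i+\ell_{i'})$ and $(A^4)_{ii}\le C\ell_i$. This proves (c).

(d) Write $\|T\|^2=\sum_i\ell_i\varepsilon_i^2+\sum_{i,j}A_{ij}\varepsilon_i\varepsilon_j$. The first sum has mean $p$ and variance $O(p^2/n)$. The second has conditional variance
$$2\operatorname{tr}\bar S^2-2\sum_i\sigma_i^4\ell_i^2=2p\{1+o_P(1)\}.$$
Consider a zero-diagonal quadratic form in independent standardized variables with uniformly bounded fourth moments. By [5, Theorem 5.2], it is asymptotically normal when the squared operator norm of its matrix is negligible relative to its variance. Apply this conditionally to the matrix $(\sigma_iA_{ij}\sigma_j)$. □

**Lemma B.3.** *Let $\delta_1,\dots,\delta_n$ be any random variables with $\max_i|\delta_i|=o_P(1)$ and $\sum_i\delta_i^2=o_P(n/p)$. Put $\Delta=n^{-1/2}\sum_i\delta_i\zeta_i$ and $R=\mathrm{EL}\{(\varepsilon_i+\delta_i)Z_i\}$. Then*
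$$R\ge\|T\|^2+2T^\top\Delta+2p^{1/4}\|\Delta\|-\sqrt p+o_P(\sqrt p).$$
*If $\|\Delta\|^2=O_P(\sqrt p)$, then $R=\|T+\Delta\|^2+o_P(\sqrt p)$.*

**Proof.** For $v\in\mathbb R^p$, define
$$w_i=n^{-1/2}(\varepsilon_i+\delta_i)\zeta_i^\top(T+v),\qquad \Lambda(v)=2\sum_i\log(1+w_i),$$
with $\Lambda(v)=-\infty$ if some $w_i\le-1$. Jensen's inequality gives $R\ge\Lambda(v)$. Equality holds at a stationary point of $\Lambda$, since the weights $1/\{n(1+w_i)\}$ are then feasible.

Fix $M$. All estimates below are uniform over $\|v\|\le Mp^{1/4}$. Put $\tau_i=n^{-1/2}\zeta_i^\top v$ and write $w_i=x_i+y_i+z_i$, where
$$x_i=\varepsilon_it_i,\qquad y_i=\varepsilon_i\tau_i,\qquad z_i=\delta_i(t_i+\tau_i).$$
By Lemma B.2(a) and (b),
$$\max_i(|x_i|+|y_i|+|z_i|)=o_P(1),\qquad\sum_i(\tau_i^2+y_i^2)=O_P(\sqrt p),\qquad\sum_ix_i^4=o_P(\sqrt p).$$
The Cauchy–Schwarz inequality gives
$$\sum_i|\delta_i|\bar\varepsilon_i^2t_i^2\le\Big(\sum_i\delta_i^2\Big)^{1/2}\Big(\sum_i\bar\varepsilon_i^4t_i^4\Big)^{1/2}=o_P(\sqrt p).$$
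When $|\delta_i|\le1$, we have $z_i^2+|x_iz_i|\le C|\delta_i|(\bar\varepsilon_i^2t_i^2+\tau_i^2)$. Hence $\sum_iz_i^2$ and $\sum_i|x_iz_i|$ are $o_P(\sqrt p)$, and then so is $\sum_i|y_iz_i|$. By Lemma B.2(a) and (c),
$$\sum_iw_i^2=(T+v)^\top S(T+v)+o_P(\sqrt p)=\|T+v\|^2+o_P(\sqrt p).$$

Next, $|w_i^3-x_i^3|\le C(x_i^2|y_i+z_i|+|y_i+z_i|^3)$. The preceding bounds and Lemma B.2(c) show that $\sum_iw_i^3$ and $\sum_iw_i^4$ are $o_P(\sqrt p)$. Since $\sum_iw_i=(T+v)^\top(T+\Delta)$, Taylor's formula yields
$$\Lambda(v)=\|T+\Delta\|^2-\|v-\Delta\|^2+o_P(\sqrt p). \tag{B.4}$$

For the lower bound, take $v$ of length $p^{1/4}$ in the direction of $\Delta$. Now suppose that $\|\Delta\|^2=O_P(\sqrt p)$. By (B.4), with probability tending to one, $\Lambda$ is finite on the ball $\|v-\Delta\|\le p^{1/4}$ and is larger at its centre than anywhere on its boundary. Its maximum over the ball is therefore attained at a stationary point, where it equals $R$. By (B.4), this maximum is $\|T+\Delta\|^2+o_P(\sqrt p)$. □

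**Lemma B.4.** *Let $g$ be a random absolutely continuous function with $\|g\|_2=O_P(n^{-1/3})$ and $\|g'\|_2=O_P(1)$. Then $\delta_i=X_i^\top g(U_i)$ satisfies the two hypotheses on $\delta_i$ in Lemma B.3. Moreover, $\tilde\Delta=\Delta-\sqrt n\mathcal Ag$ satisfies $\|\tilde\Delta\|+|T^\top\tilde\Delta|=o_P(p^{1/4})$.*

**Proof.** We have $\|g\|_\infty^2\le\|g\|_2^2+2\|g\|_2\|g'\|_2=O_P(n^{-1/3})$ and $\max_i\|X_i\|=o_P(n^{1/6})$. Thus $\max_i|\delta_i|=o_P(1)$.

The empirical process of a VC class with a square integrable envelope has supremum $O_P(1)$ [16, Theorem 2.14.1]. Apply this to the entries of $XX^\top1\{U\le t\}$ and integrate by parts. Simultaneously for all absolutely continuous real functions $\varphi$,
$$\Big\|\frac1n\sum_iX_iX_i^\top\varphi(U_i)-\int\Gamma f\varphi\Big\|\le O_P(n^{-1/2})\Big(|\varphi(1)|+\int|\varphi'|\Big). \tag{B.5}$$
Taking $\varphi(u)=\|g(u)\|^2$ gives $\sum_i\delta_i^2=O_P(n^{1/3})=o_P(n/p)$.

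Expand $g=\sum_{l\ge0}g_l\phi_l$ in the cosine basis. The series converges uniformly, since $\sum_l\pi^2l^2\|g_l\|^2=\|g'\|_2^2$. Hence $\tilde\Delta=\sum_lM_lg_l$, where
$$M_l=n^{-1/2}\sum_i\big[\zeta_iX_i^\top\phi_l(U_i)-E\{\zeta X^\top\phi_l(U)\}\big].$$
Here $E\|M_l\|_F^2\le Cp$ and $E_*\|M_l^\top T\|^2\le\|\bar S\|\|M_l\|_F^2$.

Put $a_l=1+l^2n^{-2/3}$. Then $\sum_la_l^{-1}=O(n^{1/3})$ and $\sum_la_l\|g_l\|^2=O_P(n^{-2/3})$. By the Cauchy–Schwarz inequality,
$$\|\tilde\Delta\|^2+(T^\top\tilde\Delta)^2\le\Big(\sum_la_l\|g_l\|^2\Big)\sum_l\frac{\|M_l\|_F^2+\|M_l^\top T\|^2}{a_l}=O_P(pn^{-1/3})=o_P(\sqrt p).\quad□$$

Call $\nu(u)=n^{-1}\sum_iW(u,U_i)X_i\varepsilon_i$ a *linear noise term* if the nonrandom $q\times q$ kernel $W=W_n$ has two properties. Its integral operator on $L^2[0,1]$ has norm $O(1)$, and $\sup_v\int\|W(u,v)\|_F^2\,du=O(n^{1/3})$.

**Lemma B.5.** *Let $\nu$ be a linear noise term. Put $b_1=\sqrt n\mathcal A\nu$ and $\Psi_W(v)=\int\Psi(u)W(u,v)f(u)\,du$. Then*
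$$T^\top b_1=E\operatorname{tr}\{\Psi^*(U)^\top\Psi_W(U)\}+o_P(\sqrt p),\qquad \|b_1\|^2=E\|\varepsilon\Psi_W(U)X\|^2+o_P(\sqrt p).$$
*Both expectations are $O(D_n)$. In particular, $b_1$ is negligible if $s>1/2$.*

**Proof.** For $a\in\mathbb R^p$, the operator bound on $W$ and the boundedness of $\mathcal A$ give $\|\Psi_W^\top a\|_2\le C\|\Psi^\top a\|_2\le C\|a\|$. Summing the square of the first inequality over a basis gives $\|\Psi_W\|_2^2\le CD_n$. With Lemma B.1, this bounds both expectations. The columns of $\Psi_W(v)$ are the images under $\mathcal A$ of the columns of $W(\cdot,v)$. Hence $\sup_v\|\Psi_W(v)\|_F^2=O(n^{1/3})$.

Put $x_i=\varepsilon_i\Psi_W(U_i)X_i$ and $\xi_i=\varepsilon_i\zeta_i$. Then $E\|x_1\|^2\le CD_n$ and $\|Ex_1x_1^\top\|\le C$. The double sums
$$T^\top b_1=\frac1n\sum_{i,j}\xi_i^\top x_j,\qquad\|b_1\|^2=\frac1n\sum_{i,j}x_i^\top x_j$$
have the stated means. Their diagonal parts have variances $O(pn^{-2/3})$ and $O(n^{-1/3})$. Their off-diagonal parts have variances at most $2E\|x_1\|^2$ and $2\|Ex_1x_1^\top\|E\|x_1\|^2$. All four variances are $o(p)$. □

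**Lemma B.6.** *Assume (A5), and let $h$ be nonrandom with $nh^3\to\infty$ and $nh^6=O(1)$.*

*(a) If $P(c\le\hat h/h\le C)\to1$, the local linear estimator with bandwidth $\hat h$ is regular, and $\|\hat\alpha-\alpha\|_2^2=O_P\{(nh)^{-1}+h^4\}$.*

*(b) With bandwidth $h$, we have $\hat\alpha-\alpha=\nu+\frac12K_2h^2\alpha''+\rho$, where $\nu$ is a linear noise term and $\|\rho\|_2=o_P(h^2+n^{-1/2})$.*

**Proof.** Let $\tilde X_i=(1,(U_i-u)/h)^\top\otimes X_i$. Then $\hat\alpha-\alpha=(I_q,0)G_n^{-1}(N+Q)$, where
$$G_n(u)=\frac1n\sum_iK_h(U_i-u)\tilde X_i\tilde X_i^\top,\qquad N(u)=\frac1n\sum_iK_h(U_i-u)\tilde X_i\varepsilon_i,$$
$$Q(u)=\frac1n\sum_iK_h(U_i-u)\tilde X_iX_i^\top\{\alpha(U_i)-\alpha(u)-\alpha'(u)(U_i-u)\}.$$

(a) For $h\le1/2$, the matrix $G=EG_n$ satisfies $G(u)\succeq cI$, because at least one half of the kernel window lies in $[0,1]$. By (B.5), uniformly in $u$,
$$G_n-G=O_P(n^{-1/2}h^{-1}),\qquad Q-EQ=O_P(n^{-1/2}h),\qquad\frac1n\sum_i\|X_i\|^21\{|U_i-u|\le h\}=O_P(h).$$
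For the last bound, majorize the indicator by a trapezoid. Consequently, uniformly in $u$,
$$G_n^{-1}=O_P(1),\qquad G_n'=O_P(h^{-1}),\qquad Q=O_P(h^2),\qquad Q'=O_P(h).$$
The random factor in (B.5) is free of $\varphi$. These bounds are therefore also uniform over bandwidths in $[ch,Ch]$.

By (A5), the Fourier transforms of $K(x)$ and $xK(x)$ are $O\{(1+t^2)^{-1}\}$. For all bandwidths in $[ch,Ch]$, the Fourier transform of $N$ is thus bounded in norm by
$$C(1+h^2t^2)^{-1}\Big\|\frac1n\sum_jX_j\varepsilon_je^{\mathrm itU_j}\Big\|.$$
The last norm has second moment $O(1/n)$. Plancherel's identity gives $\|N\|_2^2+h^2\|N'\|_2^2=O_P\{(nh)^{-1}\}$, uniformly over these bandwidths. Hence
$$\|\hat\alpha-\alpha\|_2+h\|\hat\alpha'-\alpha'\|_2=O_P\{(nh)^{-1/2}+h^2\},$$
which proves (a).

(b) Take $\nu=(I_q,0)G^{-1}N$. Its kernel satisfies $\|W(u,v)\|\le Ch^{-1}1\{|u-v|\le h\}$, so $\nu$ is a linear noise term. Next,
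$$\|(G_n^{-1}-G^{-1})N\|_2=O_P\{n^{-1/2}(nh^3)^{-1/2}\}=o_P(n^{-1/2}),$$
and $G_n^{-1}Q=G^{-1}EQ+o_P(h^2)$ uniformly. By the continuity of $f\Gamma$ and $\alpha''$ and the symmetry of $K$,
$$(I_q,0)G^{-1}EQ=\tfrac12K_2h^2\alpha''+o(h^2)$$
uniformly on $[h,1-h]$. On the remaining set, which has length $2h$, the left side is $O(h^2)$. □

We need two facts about splines. For $j=0,1,2$ and $g\in C^j[0,1]$, the Jackson-type bound in [4, Chapter XII] is
$$\inf_{g_1\in\mathcal S_J}\|g-g_1\|_\infty\le CJ^{-j}\sup_{|u-v|\le1/J}\|g^{(j)}(u)-g^{(j)}(v)\|. \tag{B.6}$$
Equivalence of norms for quadratics on each subinterval gives
$$\|g\|_\infty^2\le CJ\|g\|_2^2,\qquad\|g'\|_2\le CJ\|g\|_2\qquad(g\in\mathcal S_J). \tag{B.7}$$

**Lemma B.7.** *Let $n=O(J^5)$ and $J^3=o(n)$. The spline estimator is regular, and $\hat\alpha-\alpha=\nu-a_J+\rho$. Here $\nu$ is a linear noise term, $a_J=\alpha-\Pi\alpha$ satisfies $\|a_J\|_2=o(J^{-2})$, and $\|\rho\|_2=o_P(n^{-1/2})$.*

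**Proof.** By (B.6), some $\alpha_J\in\mathcal S_J$ satisfies $\|\alpha-\alpha_J\|_\infty=o(J^{-2})$. Hence $\|a_J\|_2=o(J^{-2})$. Applying (B.7) to $\alpha_J-\Pi\alpha$ gives $\|a_J\|_\infty=o(J^{-3/2})$.

Let the columns of $F(u)$ form an orthonormal basis of $\mathcal S_J$ for $\langle\cdot,\cdot\rangle$. By (B.7), $\|F(u)\|_F^2\le CJ$. Put $P_i=F(U_i)^\top X_i$. Then $\hat\alpha-\Pi\alpha=FG_n^{-1}(N+Q)$, where now
$$G_n=\frac1n\sum_iP_iP_i^\top,\qquad N=\frac1n\sum_iP_i\varepsilon_i,\qquad Q=\frac1n\sum_iP_iX_i^\top a_J(U_i).$$
We have $EG_n=I$ and $EN=EQ=0$. Therefore
$$E\|G_n-I\|_F^2\le CJ^2/n,\qquad E\|N\|^2\le CJ/n,\qquad E\|Q\|^2\le CJ\|a_J\|_\infty^2/n=o(1/n).$$
With $\nu=FN$, it follows that $\|\rho\|_2=O_P(J^{3/2}/n)+o_P(n^{-1/2})=o_P(n^{-1/2})$.

The kernel of $\nu$ is $W(u,v)=F(u)F(v)^\top$. Its operator is $g\mapsto\Pi\{(f\Gamma)^{-1}g\}$, which has norm $O(1)$. Also $\int\|W(u,v)\|_F^2\,du\le CJ$. Thus $\nu$ is a linear noise term.

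Finally, $\|\hat\alpha-\alpha\|_2^2=O_P(J/n+J^{-4})=O_P(n^{-2/3})$, and (B.7) gives $\|\hat\alpha'-\alpha_J'\|_2=o_P(1)$. On each subinterval, the quadratic $\alpha_J$ has oscillation $O(1/J)$, so $\|\alpha_J'\|_\infty\le C$. Hence $\hat\alpha$ is regular. □
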